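\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\calT}{\mathcal T}
\newcommand{\sfM}{\mathsf M}
\newcommand{\sfW}{\mathsf W}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A sharp dilution threshold for the critical SK overlap law}
\author{Claude}
\date{Autonomous unpublished manuscript}

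\begin{document}
\maketitle

\begin{abstract}
Pei showed that the critical overlap law of the Sherrington--Kirkpatrick
model persists for signs thinned at any fixed density. We determine how
far the thinning can go. Consider the zero-field spin glass on a Poisson
random graph with $N$ vertices, mean degree $d$ and symmetric couplings
$J$, at the critical point $d\,\E\tanh^2J=1$. Both $d$ and the law of $J$
may depend arbitrarily on $N$. Taking the Gaussian results of Du and
Huang as input, we prove that the quenched law of $N^{1/3}R_{12}$
converges in distribution to their Airy$_1$ limit if and only if
$N^{1/3}(1-d\,\E\tanh^4J)\to\infty$. For sign, uniform or Gaussian
couplings on $G(N,d/N)$ with $d\to1$, again at the critical temperature,
the condition is $N^{1/3}(d-1)\to\infty$. The limit therefore holds as
soon as the graph leaves the percolation window. Inside the window it
fails, because small trees make the quenched Laplace transform too large.
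\end{abstract}

\section{The threshold and its application to thinned signs}

Du and Huang~\cite{DHOverlap} identified the overlap distribution of the
Gaussian Sherrington--Kirkpatrick (SK) model at its critical temperature.
The quenched law of $N^{1/3}R_{12}$ converges to a random measure $\mu_*$
defined through the Airy$_1$ point process. Pei~\cite{Pei} transferred
this limit to bounded symmetric couplings. That class contains signs
thinned at a fixed density $p$, with constants that deteriorate as
$p\downarrow0$. We show that, at the critical temperature of the thinned
model, the limit survives down to $Np-1\gg N^{-1/3}$ and no further. This
is a case of a necessary and sufficient condition for all symmetric
Poisson-diluted models.

The proof treats the components of a subcritical subgraph as composite
spins. The information-percolation comparison of Abbe and
Boix-Adser\`a~\cite{AB} and Polyanskiy and Wu~\cite{PW} gives a bound on
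the overlap that is uniform in the dilution. A cavity expansion then
shows that only two moments of the composite spins matter. This step is
modelled on Aldous's criterion for the multiplicative
coalescent~\cite{Aldous} and its use in~\cite{BBSW}. The remaining edges
are compared with Gaussian couplings. As in Yu-Ting Chen~\cite{Chen} and
Pei, the fourth-order error is expressed through squared multi-overlaps.
Here its absolute bound is of order one, and a further decoupling is
needed.

Critical universality is also known for the free
energy~\cite{CLSX}, \cite[Remark~1.4]{DHFree} and for the spin
autocorrelation with sign disorder~\cite{OpenAI}. Those results concern
couplings of order $N^{-1/2}$. The diluted model is due to Viana and
Bray~\cite{VB}, whose spin-glass transition line ends at the percolation
point. Guerra and Toninelli~\cite{GT} proved Gaussian limits for its
multi-overlaps at fixed degree, strictly above the critical temperature.
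Our concern is the transition line itself, all the way to its endpoint.

Let $d=d_N>1$ and let $J=J_N$ be a symmetric real random variable. Place
an independent Poisson$(d/N)$ number of edges on each pair of distinct
sites in $\{1,\ldots,N\}$, and give the edges independent couplings
distributed as $J$. The Gibbs measure on $\{-1,1\}^N$ is
\begin{equation}\label{eq:model}
 G_N(\sigma)\propto\exp\sum_{e=\{i,j\}}J_e\sigma_i\sigma_j
 \propto\prod_{e=\{i,j\}}(1+t_e\sigma_i\sigma_j),
 \qquad t_e=\tanh J_e.
\end{equation}
The inverse temperature is included in $J$. We call $t_e$ the
\emph{mark} of $e$. Put
\[
 \pi=d\,\Law(\tanh J),\qquad \lambda_k=\int|t|^k\,\pi(dt),
 \qquad \eps=1-\lambda_4.
\]
The model is critical when $\lambda_2=1$, and then $0<\eps<1$. Angle
brackets average over independent replicas $\sigma^1,\sigma^2,\ldots$
from the Gibbs measure. We study the random measure
\[
 \mu_N=\av{\delta_{N^{1/3}R_{12}}},\qquad
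 R_{12}=N^{-1}\sum_i\sigma_i^1\sigma_i^2.
\]
Write $\calP_q$ for the probability measures on $\R$ with finite $q$th
moment, equipped with the Wasserstein distance $W_q$.

We take three results from the preprints of Du and Huang as input. They
concern the Gaussian model on $n$ spins with covariance $nR_{12}^2/2$ and
partition function $Z_n$.
\begin{itemize}
\item[(G1)] The quenched law of $n^{1/3}R_{12}$ converges in distribution
in $\calP_2$ to $\mu_*$ \cite[Theorem~1.1(a)]{DHOverlap}. The definition
of $\mu_*$ is recalled in Section~\ref{sec:failure}.
\item[(G2)] $\sup_n\E\langle\exp(cn^{1/3}|R_{12}|)\rangle<\infty$ for
some $c>0$ \cite[Theorem~1.5(a)]{DHFree}.
\item[(G3)] $\log(Z_n/\E Z_n)=O_P(\log n)$, a consequence of
\cite[Theorem~1.3(b)]{DHFree}.
\end{itemize}
To separate limit laws we use the growth constant
\[
 \mathsf c(\mu)=\limsup_{h\to\infty}h^{-3/2}\log\int e^{hx}\,\mu(dx).
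\]

\begin{theorem}[Sharp dilution threshold]\label{thm:main}
Assume \textup{(G1)--(G3)}, and let $\lambda_2=1$ for every $N$
in~\eqref{eq:model}.
\begin{itemize}
\item[(a)] If $N^{1/3}\eps\to\infty$, then $\mu_N$ converges in
distribution to $\mu_*$ in $\calP_q$ for every finite $q\ge1$.
\item[(b)] Suppose that, along a subsequence, $N^{1/3}\eps$ is bounded
and $\mu_N$ converges in distribution to $\mu_\infty$ for the weak
topology. Then
\[
 \PP\Bigl(\mathsf c(\mu_\infty)>\tfrac{2\sqrt2}3\Bigr)>0,
 \qquad\text{whereas}\qquad
 \PP\Bigl(\mathsf c(\mu_*)>\tfrac{2\sqrt2}3\Bigr)=0.
\]
\end{itemize}
Hence, in each of these topologies, $\mu_N$ converges in distribution to
$\mu_*$ if and only if $N^{1/3}(1-\lambda_4)\to\infty$.
\end{theorem}

No moment condition is imposed on $J$, the divergence in~(a) may be
arbitrarily slow, and the overlap needs no model-dependent rescaling.
Near $d=1$ the result also applies to Bernoulli thinning.

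\begin{corollary}[Thinned couplings]\label{cor:thinned}
Assume \textup{(G1)--(G3)}. Let $X$ be a fair sign, or have a fixed
symmetric bounded density that is continuous and positive at zero. Let
$d=Np>1$ tend to one. Put independent couplings $\beta X_e$ on the edges
of $G(N,p)$, where $d\,\E\tanh^2(\beta X)=1$. Then $\mu_N$ converges in
distribution to $\mu_*$, in any of the topologies above, if and only if
\[
 N^{1/3}(Np-1)\longrightarrow\infty.
\]
\end{corollary}

The convergence in~(a) includes convergence in distribution of the
rescaled susceptibility $N^{2/3}\av{R_{12}^2}$. We do not prove
convergence of its disorder average, which the iterated Wasserstein
statement in~\cite{Pei} provides at fixed density. Nor do we identify the
limit laws in~(b).

Sections~\ref{sec:blocks}--\ref{sec:sparse} treat general systems of
composite spins. Section~\ref{sec:convergence} deduces part~(a),
Section~\ref{sec:failure} proves part~(b), and
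Section~\ref{sec:thinned} proves the corollary.

\section{Block systems and a percolation bound}\label{sec:blocks}

In Sections~\ref{sec:blocks}--\ref{sec:sparse} the only large parameter
is $\Lambda$, which will be comparable to $N^{1/3}\eps$. Put
\[
 K=(\log\Lambda)^2,\qquad\theta=1/K.
\]
A \emph{fixed polynomial} is one whose number of variables, degree and
coefficients are bounded independently of $\Lambda$. We write $X\prec Y$
or $X=O_\prec(Y)$ if $|X|\le CK^CY$ for large $\Lambda$, where $C$ depends
only on such bounds and on the number of replicas. The letter $B$ denotes
a nonempty set of replica indices of even size, and
$\sigma_i^B=\prod_{\ell\in B}\sigma_i^\ell$.

\subsection{Block systems}

A \emph{block} $V$ is a finite connected multigraph with marks
$t_e\in(-1,1)$, whose sites have a common weight $\omega_i>0$. Its mass is
$w_V=\sum_{i\in V}\omega_i$. Its \emph{prior} $\av\cdot_V$ is the Gibbs
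measure~\eqref{eq:model} of its own edges. Define
\[
 Q_B=\sum_{i\in V}\omega_i\sigma_i^B,\qquad
 m_k(V)=\av{Q_B^2}_V\quad(|B|=k\text{ even}),\qquad
 m_3(V)=\av{Q_{12}Q_{23}Q_{13}}_V.
\]
For even $k$ we have
$m_k=\sum_{i,j}\omega_i\omega_j\av{\sigma_i\sigma_j}_V^k\le m_2\le w_V^2$.
Also $|m_3|\le w_V^3$. Flip symmetry gives the \emph{parity rule}: a
monomial in the $Q_B$ has prior mean zero unless every replica index
occurs in it an even number of times.

If $V$ is a tree, keep each edge independently with probability $t_e^2$
and call the resulting components \emph{atoms}. If $V$ contains a cycle,
it is a single atom. Let $\hat m_j(V)$ be the expected sum of the $j$th
powers of the atom weights. Correlations on a tree are products of marks
along paths, so
\begin{equation}\label{eq:tree}
 m_2(V)=\hat m_2(V),\qquad m_3(V)=\hat m_3(V)
 \qquad\text{if $V$ is a tree}.
\end{equation}
For the second identity, note that the three paths between three sites
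cover each edge of their union twice. Likewise, for a tree and even $k$,
$m_k(V)$ is the expected sum of squared component weights when edges are
kept with probability $t_e^k$.

A finite family $\calV$ of disjoint blocks is \emph{admissible} if
\begin{equation}\label{eq:admissible}
 \max_Vw_V\le K,\quad \sum_Vw_V^2\le K\Lambda^3,\quad
 \sum_V\hat m_2(V)\le\Lambda^3+\Lambda^2,\quad
 \sum_V\hat m_3(V)\ge\tfrac12\Lambda^3.
\end{equation}
The family is deterministic. We now add a random interaction. Fix
$s\in[0,1]$ and a symmetric probability measure $\rho$ on $(-1,1)$ with
$\int t^{-2}\,d\rho<\infty$. For each ordered pair of sites, including
$i=j$, put $c_{ij}=\omega_i\omega_j/(2\Lambda^3)$. Independently, take a
centered Gaussian $g_{ij}$ of variance $(1-s)c_{ij}$ and a Poisson process
$\Pi_{ij}$ of intensity $sc_{ij}t^{-2}\rho(dt)$. Set
\[
 \sfW(\sigma)=\prod_{i,j}\Bigl[e^{g_{ij}\sigma_i\sigma_j-(1-s)c_{ij}/2}
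 \prod_{t\in\Pi_{ij}}(1+t\sigma_i\sigma_j)\Bigr].
\]
Let $\av\cdot_0$ be the product of the priors, let $Z=\av\sfW_0$, and let
$\av\cdot$ be the prior tilted by $\sfW/Z$. Define
\[
 x_B=\Lambda^{-2}\sum_i\omega_i\sigma_i^B,\qquad
 \nu(F)=\E\bigl[Z^\theta\av F\bigr].
\]
Put $\rho_k=\int t^{k-2}\,d\rho$, $\gamma_2=1$, and $\gamma_k=s\rho_k$ for
even $k\ge4$. The Gaussian and Poisson exponential formulas give
\begin{equation}\label{eq:replica}
 \E\prod_{\ell=1}^r\sfW(\sigma^\ell)
 =\exp\Bigl(\frac\Lambda2\sum_{B\subseteq[r]}\gamma_{|B|}x_B^2\Bigr).
\end{equation}
In particular $\E Z=1$. Hence $\nu(1)\le1$ and $\E Z^{2\theta}\le1$, and
\begin{equation}\label{eq:weight}
 \E(Z^\theta-1)^2\le2-2\nu(1).
\end{equation}
The weight $Z^\theta$ lets us use tail bounds proved under the law biased
by $Z$. It will be removed by~\eqref{eq:weight}.

\subsection{A uniform bound on the overlap}

\begin{lemma}[Percolation bound]\label{lem:percolation}
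For large $\Lambda$, every admissible family, and all $s$, $\rho$ and $B$,
\begin{equation}\label{eq:apriori}
 \E\bigl[Z\av{\cosh x_B}\bigr]\le e^{36},\qquad
 \nu\bigl(e^{\theta|x_B|}\bigr)\le2.
\end{equation}
\end{lemma}

\begin{proof}
The second bound follows from the first by Jensen's inequality, applied
to $(Ze^{|x_B|})^\theta$. For a set $S$ of sites, write
$\sigma_S=\prod_{i\in S}\sigma_i$. Then $\av{\cosh x_B}$ is a combination
of the $\av{\sigma_S}^{|B|}$ with nonnegative coefficients independent of
$B$. It suffices to take $|B|=2$.

\emph{Reduction to percolation.} This step is the comparison
of~\cite{AB,PW}. Biasing the disorder by $Z$ amounts to drawing $\sigma$
from the prior and then drawing the disorder with density $\sfW(\sigma)$.
The Gibbs measure is the conditional law of $\sigma$. By gauge symmetry,
$\E[Z\av{\sigma_S}^2]$ does not depend on the signs of the marks in tree
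blocks. We may therefore randomize these signs and count them as
disorder, which makes the spins in tree blocks uniform before any
observation. Under the biased law, the absolute values of the marks and of
the $g_{ij}$ are independent of $\sigma$. Given these values, each sign is
an independent observation of a product $b=\sigma_i\sigma_j$, correct with
probability $(1+|t|)/2$. For a Gaussian coupling, $t=\tanh g_{ij}$.

Condition on all observations but one. Let $\eta$ be the conditional mean
of $b$, and let $c$ be its conditional covariance with $\sigma_S$. The last
observation increases the expected squared conditional mean of $\sigma_S$
by $t^2c^2/(1-t^2\eta^2)$. Revealing $b$ exactly with probability $t^2$
would increase it by the larger amount $t^2c^2/(1-\eta^2)$. Both increases
are zero if $|\eta|=1$. Make this replacement for each observation in
turn, and also reveal all relative spins within each block containing a
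cycle.

A Gaussian coupling of variance $\delta$ then reveals nothing with
probability
\[
 e^{-\delta/2}\,\E\sech g\ge e^{-\delta/2}/\E\cosh g=e^{-\delta},
 \qquad g\sim\mathcal N(0,\delta).
\]
The process $\Pi_{ij}$ reveals nothing with probability $e^{-sc_{ij}}$.
The revealed graph is thus dominated by the following percolation. Form
the atoms, and join each pair $\{i,j\}$ independently with probability
$1-\exp(-\omega_i\omega_j/\Lambda^3)$. Given the products along its edges,
the spins are determined up to independent fair flips of its clusters
$\mathcal C$. Writing $\omega(\mathcal C)$ for their weights, we obtain
\begin{equation}\label{eq:clusters}
 \E\bigl[Z\av{\cosh x_{12}}\bigr]
 \le\E\prod_{\mathcal C}\cosh\bigl(\Lambda^{-2}\omega(\mathcal C)\bigr).
\end{equation}

\emph{Ghosts.} In the spirit of~\cite{AiB}, put an independent
Poisson$(\Lambda^{-2}\omega_i)$ number of ghosts at each site $i$. Let
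$p_i$ be the probability that the cluster of $i$ contains a ghost, and put
$\kappa=\Lambda^{-2}\sum_i\omega_ip_i$. If $k$ is Poisson$(y)$, then
\[
 \E\,4^{\lfloor k/2\rfloor}=\tfrac34e^y+\tfrac14e^{-3y}\ge\cosh y.
\]
So~\eqref{eq:clusters} is at most $\E4^I$, where
$I=\sum_{\mathcal C}\lfloor k_{\mathcal C}/2\rfloor$ and $k_{\mathcal C}$
counts the ghosts in $\mathcal C$. There are $I$ disjoint pairs of ghosts
joined by edge-disjoint paths: in a spanning forest, choose a pairing of
minimal total length. Sum over one ghost from each of $j$ pairs by the
Mecke formula, and apply the van den Berg--Kesten inequality~\cite{BK} to
their disjoint connections to other ghosts. This gives
$\E\binom Ij\le\kappa^j/j!$, and therefore
$\E4^I=\sum_j3^j\E\binom Ij\le e^{3\kappa}$.

\emph{The bound $\kappa\le12$.} Put
$y=\Lambda^{-2}+\Lambda^{-3}\sum_j\omega_jp_j$. Condition on the atom
containing $i$, and let $u$ be its weight. Let $U$ be the total weight of
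the sites joined to a ghost after this atom is deleted. Its conditional
mean is at most $\sum_j\omega_jp_j$. With probability
$\exp(-u\Lambda^{-2}-uU\Lambda^{-3})$, the atom has no ghost and no edge
to those sites. Jensen's inequality gives $p_i\le\E(1-e^{-uy})$. Summing
over $i$,
\[
 y\le\Psi(y),\qquad
 \Psi(y)=\Lambda^{-2}+\Lambda^{-3}\E\sum_{\text{atoms}}u(1-e^{-uy}).
\]
Take $y_0=12/\Lambda$. Since $uy_0\le1$ and $1-e^{-a}\le a-a^2/3$ on
$[0,1]$, admissibility gives
\[
 \Psi(y_0)\le\Lambda^{-2}+(1+\Lambda^{-1})y_0-y_0^2/6
 =y_0-11\Lambda^{-2}.
\]
As $\Psi(y)/y$ is decreasing, $y<y_0$. Hence $\kappa\le\Lambda y\le12$.
\end{proof}

Below, $\Xi$ denotes any function of the form
$C(1+\sum_B|x_B|)^C\exp(CK\Lambda^{-1}\sum_B|x_B|)$, with sums over a
fixed finite collection of sets $B$. Since $K/\Lambda=o(\theta)$,
\eqref{eq:apriori} and H\"older's inequality give
\begin{equation}\label{eq:envelope}
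 \nu(\Xi)\prec1.
\end{equation}

\section{Exchanging blocks for single spins}\label{sec:exchange}

\subsection{Adding one block}

Let two admissible families differ by one block $V$ of mass $w$. We use
the superscripts $+$ and $-$ for the larger and smaller system. Under
$\av\cdot^-$ and $\nu^-$, the spins of $V$ are sampled independently from
their prior. In a one-block computation, $x_B$ denotes an overlap of the
smaller system, so that $x_B^+=x_B+\Lambda^{-2}Q_B$. For a polynomial $F$,
the notation $\nu^\pm(F)$ means that $F$ is evaluated at the overlaps of
the corresponding system.

Let $W$ be the product of the factors of $\sfW$ that involve a site of
$V$, and put $z=\av W^-$. Thus $Z^+=Z^-z$. As in~\eqref{eq:replica}, the
mean of $\prod_{\ell\le r}W(\sigma^\ell)$ over these factors is
\begin{equation}\label{eq:E}
 \calE_r=\exp\sum_{B\subseteq[r]}\gamma_{|B|}
 \Bigl(\frac{x_BQ_B}\Lambda+\frac{Q_B^2}{2\Lambda^3}\Bigr).
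\end{equation}
We expand $\calE_r$ and $F(x^+)$ in the variables $Q_B/\Lambda$, which are
at most $w/\Lambda$ in absolute value. The coefficients are fixed
polynomials in $x$. The remainder after degree $j-1$ is at most
$(w/\Lambda)^j\Xi$.

\begin{lemma}[Cavity expansion]\label{lem:cavity}
For each $r$ there are bounded numbers $c_0,\ldots,c_3$, depending only on
$r$ and $\theta$ and summing to one, such that every $r$-replica
observable $H$ satisfies
\begin{equation}\label{eq:cavity}
 \nu^+(H)=\sum_{j=0}^3c_j\,\nu^-(H\calE_{r+j})
 +O_\prec\bigl(\nu^+(H^{16})^{1/16}D^{7/8}\bigr).
\end{equation}
Here
\begin{equation}\label{eq:D}
 D=\E\bigl[(Z^-)^\theta(z-1)^4\bigr]\prec\frac{w^4}{\Lambda^4}
 +\frac{sw^2}{\Lambda^2}\Bigl(\nu^-(x_{1234}^2)+\frac1\Lambda\Bigr).
\end{equation}
In particular, for every fixed polynomial $F$ in the $x_B$,
\begin{equation}\label{eq:restore}
 \nu^+(F)-\nu^-(F)\prec\Lambda^{-7/4}.
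\end{equation}
\end{lemma}

\begin{proof}
Write $\E'$ for $\E[(Z^-)^\theta\,\cdot\,]$. We have
\[
 \nu^+(H)=\E'\Bigl[z^{\theta-r}
 \Bigl\langle H\prod_{\ell\le r}W(\sigma^\ell)\Bigr\rangle^-\Bigr].
\]
Let $\sum_jc_jz^j$ be the cubic Taylor polynomial of $z^{\theta-r}$ at
one. Substituting it, and representing $z^j$ by $j$ new replicas, gives
the sum in~\eqref{eq:cavity}. For all $z>0$, the Taylor remainder is at
most $C(z-1)^4(1+z^{\theta-r})$. The error is therefore at most
\[
 C\,\E'\bigl[(z-1)^4(z^r+z^\theta)\av{|H|}^+\bigr]
 \le C\,\E'\bigl[|z-1|^{7/2}\cdot z^{\theta/16}\av{|H|}^+
 \cdot(1+z)^{r+2}\bigr].
\]
Apply H\"older's inequality with exponents $8/7$, $16$ and $16$. Since
$\E'z^k=\nu^-(\calE_k)\prec1$ for each fixed integer $k$, this
proves~\eqref{eq:cavity}.

Next, $D=\nu^-(\sum_{S\subseteq[4]}(-1)^{|S|}\calE_S)$, where $\calE_S$
is~\eqref{eq:E} with $B\subseteq S$. Expand through degree three in $Q$.
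Monomials that omit a replica index cancel in the alternating sum. By the
parity rule, the only others that contribute are $Q_{1234}^2$ and the
three monomials of type $Q_{1234}Q_{12}Q_{34}$. Their coefficients are
\[
 \frac{\gamma_4^2x_{1234}^2}{2\Lambda^2}+\frac{\gamma_4}{2\Lambda^3}
 \qquad\text{and}\qquad
 \frac{\gamma_4x_{1234}x_{12}x_{34}}{\Lambda^3}.
\]
Now $\gamma_4\le s$ and~\eqref{eq:envelope} give~\eqref{eq:D}.

Finally, take $H=F(x^+)$. Terms linear in $Q$ have mean zero, so the sum
in~\eqref{eq:cavity} is $\nu^-(F)+O_\prec(\Lambda^{-2})$. Since
$D\prec\Lambda^{-2}$, we obtain~\eqref{eq:restore}.
\end{proof}

\subsection{Gaussian interactions}

From now on we consider a sequence of families with $\Lambda\to\infty$.
Put $M_k=\sum_Vm_k(V)$ and assume
\begin{gather}
 \max_Vw_V\le K,\qquad\sum_Vw_V^2\le\tfrac12K\Lambda^3,\qquad
 \sum_{V\text{ not a tree}}w_V\le K,\label{eq:H1}\\
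 |M_2-\Lambda^3|\le\Lambda^{7/4},\qquad M_3=(1+o(1))\Lambda^3.
 \label{eq:H2}
\end{gather}
By~\eqref{eq:tree}, such a family is admissible for large $\Lambda$, and
stays so when any one block is removed.

\begin{proposition}[Two moments determine the limit]\label{prop:gaussian}
Assume \textup{(G1)--(G3)}, \eqref{eq:H1} and~\eqref{eq:H2}, and let
$s=0$. Then $Z^\theta\to1$ in $L^2$, and $\av{\delta_{x_{12}}}$ converges
in distribution to $\mu_*$ in every $\calP_q$.
\end{proposition}

\begin{proof}
Let $F$ be a fixed polynomial in the pair overlaps, and apply
Lemma~\ref{lem:cavity} to $H=F(x^+)$. Only sets with $|B|=2$ occur. In
degrees one to three, the parity rule leaves only squares such as
$Q_{12}^2$ and triangles such as $Q_{12}Q_{23}Q_{13}$. Hence
\begin{equation}\label{eq:step}
 \nu^+(F)-\nu^-(F)=\frac{m_2(V)}{\Lambda^2}\nu^-(F_2)
 +\frac{m_3(V)}{\Lambda^3}\nu^-(F_3)+O_\prec(w^2\Lambda^{-7/2}),
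\end{equation}
where the fixed polynomials $F_2,F_3$ depend neither on $V$ nor on the
family. In particular,
\begin{equation}\label{eq:small-step}
 \nu^+(F)-\nu^-(F)\prec w^2\Lambda^{-2}.
\end{equation}
Applying~\eqref{eq:small-step} to $F_2$ and $F_3$ shows
that~\eqref{eq:step} also holds with $\nu^+$ on its right side.

We exchange the given blocks for single sites of a common weight
$\omega$. Such a site has $(m_2,m_3)=(\omega^2,\omega^3)$. Choose
\[
 n=\bigl\lfloor\Lambda^3(M_2/M_3)^2\bigr\rfloor,\qquad
 \omega=(\Lambda^3/n)^{1/2},\qquad n'=\lfloor M_2/\omega^2\rfloor.
\]
Then $\omega=M_3/M_2+O(\Lambda^{-3})\to1$, and
\[
 n'\omega^2=M_2+O(1),\qquad n'\omega^3=M_3+O(1),\qquad
 |n-n'|=O(\Lambda^{7/4}).
\]
Assign the vector $-(m_2(V),m_3(V))$ to the removal of each given block,
and the vector $(\omega^2,\omega^3)$ to each of $n'$ additions of a site.
These vectors have norm $O(K^3)$ and sum $O(1)$. The Steinitz
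lemma~\cite{GS} says that planar vectors of norm at most one and sum zero
can be ordered so that all partial sums have norm at most two. After
adjoining one vector and then discarding it, we obtain an order of the
operations with all partial sums $O(K^3)$. Every intermediate family is
then admissible.

Let $\nu_k$ refer to the family after $k$ operations. Let
$(\xi_{k,2},\xi_{k,3})$ be the vector of the $k$th operation, and $w_k$ the
mass of its block. Summation by parts and~\eqref{eq:small-step} give
\[
 \sum_k\xi_{k,j}\,\nu_{k-1}(F_j)\prec1+\Lambda^{-2}\sum_kw_k^2
 \prec\Lambda,\qquad j=2,3.
\]
By~\eqref{eq:step}, the total change in $\nu(F)$ is
$O_\prec(\Lambda^{-1/2})$. Passing from $n'$ to $n$ sites preserves
admissibility and costs $O_\prec(\Lambda^{-1/4})$,
by~\eqref{eq:small-step}.

In the final system $c_{ij}=1/(2n)$. It is the critical Gaussian SK model,
with $Z=Z_n/\E Z_n$ and $x_{12}=\omega^{-1/3}n^{1/3}R_{12}$. There
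$Z^\theta\to1$ in probability by~(G3), hence in $L^2$
by~\eqref{eq:weight}. Using (G1) and~(G2), we conclude that the original
family satisfies
\begin{equation}\label{eq:moments}
 \nu\Bigl(\prod_{j=1}^mx_{2j-1,2j}^{k_j}\Bigr)\longrightarrow
 \E\prod_{j=1}^m\int x^{k_j}\,\mu_*(dx)
 \qquad(k_1,\ldots,k_m\ge0).
\end{equation}
In particular $\nu(1)\to1$, so $Z^\theta\to1$ in $L^2$. Biasing the
disorder by $Z^\theta/\nu(1)$ thus changes its law by $o(1)$ in total
variation, and we may work under the biased law.

The measure $\E\mu_*^{\otimes m}$ has an exponential moment by~(G2). So
\eqref{eq:moments} remains true with bounded continuous functions in place
of the powers. This gives convergence in distribution of
$\av{\delta_{x_{12}}}$ for the weak topology. The bounded moments
in~\eqref{eq:moments} give tightness in every $\calP_q$.
\end{proof}

\section{Fourth-order decoupling and sparse interactions}\label{sec:sparse}

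We now move from $s=0$ to $s=1$. Put $\bar m_k=M_k/\Lambda^3$, so that
$\bar m_k\le2$ for even $k$. The measure $\rho$ may vary along the
sequence, subject to
\begin{equation}\label{eq:H3}
 \limsup_{\Lambda\to\infty}\rho_k\bar m_k\le\frac4{k+2}
 \qquad\text{for every even }k\ge4.
\end{equation}
The next lemma says that higher multi-overlaps stay noncritical and that
their squares decouple from the pair overlaps. Its linear equation is a
block version of the high-temperature cavity equation in~\cite{GT}.

\begin{lemma}[Decoupling]\label{lem:decoupling}
Assume~\eqref{eq:H1}, \eqref{eq:H2} and~\eqref{eq:H3}. Let $F$ be a fixed
polynomial in the pair overlaps, and fix $B$ with $|B|=k\ge4$. Uniformly
in $s\in[0,1]$,
\begin{equation}\label{eq:decoupling}
 \Lambda\,\nu(Fx_B^2)=\frac{\bar m_k}{1-\gamma_k\bar m_k}\,\nu(F)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $Y=\nu(x_{1234}^2)+\Lambda^{-1}$. Split one factor $x_B$ over the
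blocks, and view each block $V$ as added to the others. Then
\[
 \nu(Fx_B^2)=\Lambda^{-2}\sum_V\nu^+(H_V),\qquad
 H_V=Q_B(x_B+\Lambda^{-2}Q_B)F(x^+).
\]
Let $H_V$ involve $r$ replicas. For $0\le j\le3$,
\[
 F(x^+)\calE_{r+j}=F(x)\Bigl(1+\frac1\Lambda\sum_{B'\subseteq[r+j]}
 \gamma_{|B'|}x_{B'}Q_{B'}\Bigr)+O_\prec(w\Lambda^{-2}\Xi).
\]
By parity, $\av{Q_B}_V=0$, and $\av{Q_BQ_{B'}}_V=0$ unless $B'=B$.
Averaging over the spins of $V$ therefore gives
\[
 \av{H_V\calE_{r+j}}_V=m_k(V)F(x)
 \Bigl(\frac{\gamma_kx_B^2}\Lambda+\frac1{\Lambda^2}\Bigr)
 +O_\prec\Bigl(\frac{w^2}{\Lambda^2}(|x_B|+\Lambda^{-1})\Xi\Bigr).
\]
The main term does not depend on $j$. By~\eqref{eq:restore},
$\nu^-(x_B^2)\le\nu^-(x_{1234}^2)\le Y$ for large $\Lambda$. The last
error thus has $\nu^-$-mean $O_\prec(w^2\Lambda^{-2}Y^{1/2})$, by
Cauchy--Schwarz. Moreover $D\prec w^2\Lambda^{-2}Y$ and
$\nu^+(H_V^{16})^{1/16}\prec w$. So the error in~\eqref{eq:cavity} is
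$O_\prec(w^2\Lambda^{-7/4}Y^{7/8})$.

Replace $\nu^-$ by $\nu$ in the main term, using~\eqref{eq:restore}, and
sum over $V$. Since $Y\ge\Lambda^{-1}$,
\begin{equation}\label{eq:closed}
 (1-\gamma_k\bar m_k)\nu(Fx_B^2)-\frac{\bar m_k}\Lambda\nu(F)
 \prec\frac{Y^{1/2}}\Lambda+\frac{Y^{7/8}}{\Lambda^{3/4}}
 +\frac1{\Lambda^{7/4}}\le\frac{3Y}{\Lambda^{1/2}}.
\end{equation}
By~\eqref{eq:H3}, $1-\gamma_k\bar m_k\ge1/4$ for large $\Lambda$. Taking
$F=1$ and $k=4$ gives $Y=O(\Lambda^{-1})$. Substituting this bound
into~\eqref{eq:closed} proves the lemma.
\end{proof}

\begin{proposition}[Sparse interactions]\label{prop:sparse}
Assume \textup{(G1)--(G3)}, \eqref{eq:H1}, \eqref{eq:H2}
and~\eqref{eq:H3}, and let $s=1$. Then $\av{\delta_{x_{12}}}$ converges in
distribution to $\mu_*$ in every $\calP_q$.
\end{proposition}

\begin{proof}
Let $A=(x_{12}^2,x_{12}^4,\ldots,x_{12}^{2m})$, and let $f:\R^m\to\R$ be
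smooth and bounded with bounded derivatives. We show that
\begin{equation}\label{eq:flat}
 \sup_{0<s<1}\Bigl|\frac d{ds}\E\bigl[Z^\theta f(\av A)\bigr]\Bigr|
 \longrightarrow0.
\end{equation}
For a pair $(i,j)$, put $b_\ell=\sigma_i^\ell\sigma_j^\ell$ and
\[
 \eta=\av{b_1},\qquad\alpha_1=\av{A(b_1-\eta)},\qquad
 \alpha_2=\av{A(b_1-\eta)(b_2-\eta)}.
\]
An extra factor $1+t\sigma_i\sigma_j$ multiplies $Z$ by $1+t\eta$. It
multiplies the Gibbs measure by $1+u(\sigma_i\sigma_j-\eta)$, where
$u=t/(1+t\eta)$. It therefore changes $Z^\theta f(\av A)$ into
$Z^\theta\phi(t)$, with
\[
 \phi(t)=(1+t\eta)^\theta f\bigl(\av A+2u\alpha_1+u^2\alpha_2\bigr).
\]
For a quantity $X$ depending on the pair and the disorder, write
$\sfM[X]=2\sum_{i,j}c_{ij}\E[Z^\theta X_{ij}]$. Differentiate the Poisson
intensities, and apply It\^o's formula to the Gaussian factors, which are
exponential martingales in their variances. This gives
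\begin{equation}\label{eq:generator}
 \frac d{ds}\E\bigl[Z^\theta f(\av A)\bigr]
 =\frac14\int\sfM[\Gamma_t]\,\rho(dt),\qquad
 \Gamma_t=\frac{\phi(t)+\phi(-t)-2\phi(0)}{t^2}-\phi''(0).
\end{equation}
All estimates below are uniform in $s$.

For even $k\ge4$ and $|B|=k$, Lemma~\ref{lem:decoupling} gives
\begin{equation}\label{eq:eta}
 \sfM[\eta^k]=\Lambda\nu(x_B^2)\le4\bar m_k+o(1).
\end{equation}
Put $\delta=|\alpha_1|+|\alpha_2|+|\alpha_2|^{1/2}$. We claim that
\begin{equation}\label{eq:delta}
 \sfM[\delta^4]\longrightarrow0.
\end{equation}
Work with one coordinate of $A$, and let
$A'=A(\sigma^1,\sigma^2)-A(\sigma^3,\sigma^4)$. Then
$\alpha_1=\av{A'b_1}$ and $\alpha_2=\av{A'b_1b_2}-2\eta\alpha_1$. On
writing powers with new replicas and summing over $(i,j)$, each of
\[
 \sfM\bigl[\av{A'b_1}^4\bigr],\qquad\sfM\bigl[\av{A'b_1b_2}^2\bigr],
 \qquad\sfM\bigl[\av{A'b_1b_2}^4\bigr]
\]
takes the form $\Lambda\nu(Fx_B^2)$ with $|B|\in\{4,8\}$. Here $F$ is a
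product of copies of $A'$ on disjoint sets of replicas, so $\av F=0$. All
three tend to zero by Lemma~\ref{lem:decoupling}. Also
$\sfM[\eta^2\alpha_1^2]^2\le\sfM[\eta^4]\sfM[\alpha_1^4]\to0$. This
proves~\eqref{eq:delta}.

Fix an even $k\ge4$, and suppose first that $|t\eta|\le1-1/k$. On
$[-|t|,|t|]$ and for $1\le j\le4$, the $j$th derivatives of $u$ and of
$(1+t\eta)^\theta$ are $O_k(|\eta|^{j-1})$ and $O_k(\theta|\eta|^j)$,
respectively. The $j$th derivative of
$f(\av A+2u\alpha_1+u^2\alpha_2)$ in $u$ is $O_k(\delta^j)$. Taylor's
theorem and the chain rule give
\[
 |\Gamma_t|\le\sup_{[-|t|,|t|]}|\phi^{(4)}|
 \le C_k\bigl(\theta\eta^4+\delta|\eta|^3+\delta^4\bigr).
\]
By~\eqref{eq:eta}, \eqref{eq:delta} and H\"older's inequality, this case
contributes $o(1)$ to~\eqref{eq:generator}.

Suppose instead that $|t\eta|>1-1/k$. The new edge may then nearly
contradict the Gibbs measure, and we do not expand. Since $|t|\ge1/2$ and
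$|\phi|\le2\|f\|_\infty$, we have
$|\Gamma_t|\le C(1+\delta^2)\le 2C(1+\delta^4)$, with $C$ independent of
$k$. Markov's inequality, \eqref{eq:eta} and~\eqref{eq:H3} give
\[
 \int\sfM\bigl[\one\{|t\eta|>1-1/k\}\bigr]\rho(dt)
 \le(1-1/k)^{-k}\rho_k\,\sfM[\eta^k]\le\frac{64}{k+2}+o(1).
\]
Letting $\Lambda\to\infty$ and then $k\to\infty$ proves~\eqref{eq:flat}.

Take $f=1$ first. By Proposition~\ref{prop:gaussian}
and~\eqref{eq:weight}, $Z^\theta\to1$ in $L^2$ at $s=1$ as well. General
$f$ now shows that the even moments of $\av{\delta_{x_{12}}}$ converge
jointly in distribution to those of $\mu_*$. The odd moments vanish. This
gives tightness in every $\calP_q$. It also identifies the limit, because
$\mu_*$ almost surely has an exponential moment and is determined by its
moments.
\end{proof}

\section{Convergence above the threshold}\label{sec:convergence}

Return to the model~\eqref{eq:model} with $\lambda_2=1$. Select each edge
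independently with probability $t_e^4$. The selected edges form a Poisson
graph with degree parameter $\lambda_4=1-\eps$, independent of the other
edges. Take its components as the blocks, and put
\begin{equation}\label{eq:choice}
 v=1-\lambda_6,\qquad\Lambda=vN^{1/3},\qquad\omega_i=v^2,\qquad
 \rho(dt)=v^{-1}t^2(1-t^4)\,\pi(dt).
\end{equation}
Then $\rho$ is a probability measure, $c_{ij}=v/(2N)$, and
$x_{12}=N^{1/3}R_{12}$. At $s=1$ the block system has exactly the Gibbs
measure~\eqref{eq:model}, since factors with $i=j$ do not depend on
$\sigma$.

The function $g(k)=1-\lambda_k=\int(1-|t|^{k-2})t^2\,\pi(dt)$ is
increasing and concave on $[2,\infty)$, with $g(2)=0$. Consequently
\begin{equation}\label{eq:concave}
 \eps\le v\le2\eps,\qquad
 \frac{v\rho_k}{g(k+4)}=1-\frac{g(k)}{g(k+4)}\le\frac4{k+2}
 \quad(k\text{ even}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
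We have $\Lambda\to\infty$. We check that the hypotheses of
Proposition~\ref{prop:sparse} hold in probability.

The size of the block $V(i)$ containing $i$ is dominated by the total
progeny of a Poisson$(\lambda_4)$ branching process. That progeny equals
$j$ with probability
$e^{-\lambda_4j}(\lambda_4j)^{j-1}/j!\le Cj^{-3/2}e^{-\eps^2j/2}$. Hence
\begin{equation}\label{eq:borel}
 \PP(|V(i)|\ge j)\le Cj^{-1/2}e^{-\eps^2j/2},\qquad\E|V(i)|\le1/\eps.
\end{equation}
The expected number of blocks with at least $j=Kv^{-2}$ sites is at most
$(N/j)\PP(|V(i)|\ge j)\le C\Lambda^3e^{-K/8}\to0$. Also
$\E\sum_Vw_V^2\le v^4N/\eps\le2\Lambda^3$. A site in a block that is not a
tree has a path of length $a\ge0$ to a cycle of length $b\ge2$. The
expected number of such sites is at most
$\sum_{a,b}\lambda_4^{a+b}\le\eps^{-2}$, so their expected total weight is
at most four. Thus~\eqref{eq:H1} holds with probability tending to one.

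Let $S_j$ be the sum of the $j$th powers of the component sizes in a
Poisson graph with degree parameter $1-\tau$, where $\tau\ge N^{-1/3}$.
Janson and Luczak~\cite[Theorem~3.4 and Lemma~5.1]{JL} prove, uniformly
in $\tau$, that
\begin{equation}\label{eq:JL}
 \|\tau S_2/N-1\|_{L^2}+\|\tau^3S_3/N-1\|_{L^2}\le C(N\tau^3)^{-1/2}.
\end{equation}
For even $k$, keep each selected edge with probability $t_e^k$. The result
is such a graph, with $\tau=g(k+4)\ge v$. By~\eqref{eq:tree} and the
remark after it, $M_k$ equals the conditional mean of $v^4S_2$ given the
blocks, apart from the contribution of blocks with cycles. In the same way
$M_3$ corresponds to $v^6S_3$ with $k=2$. On~\eqref{eq:H1}, these
discrepancies are $O(K^3)$. Conditional expectation contracts $L^2$, so
\eqref{eq:JL} yields
\[
 \bar m_k=\frac v{g(k+4)}+O_P(\Lambda^{-3/2})\quad(k\text{ even}),
 \qquad\bar m_3=1+O_P(\Lambda^{-3/2}).
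\]
Since $g(6)=v$, this gives~\eqref{eq:H2}. With~\eqref{eq:concave}, it also
gives~\eqref{eq:H3}.

Every subsequence therefore has a further subsequence along which these
countably many hypotheses hold almost surely. Apply
Proposition~\ref{prop:sparse} conditionally on the blocks, and use
dominated convergence.
\end{proof}

\section{Failure in the percolation window}\label{sec:failure}

In the window, the largest components have order $N^{2/3}$ sites.
Flipping them moves the overlap on the scale $N^{-1/3}$, which is also the
SK scale. We separate the two models by a constant in the Laplace
transform.

We recall the definition of $\mu_*$ from
\cite[Definitions~1.5 and~1.7, Section~2.2]{DHOverlap}. The Airy$_1$
process determines a positive sequence with
$a_k\sim(3\pi k/2)^{-2/3}$ almost surely. Given this sequence, $\mu_*$ is
the law of $\sum_ka_kg_kg_k'$. Here $g$ and $g'$ are independent standard
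Gaussian sequences, each conditioned on $\sum_ka_k(g_k^2-1)=0$. To define
the conditioning, let $p_n$ be the bounded, continuous, positive density
of the unconditioned sum $\sum_{k>n}a_k(g_k^2-1)$. The first $n$
conditioned coordinates have density
\begin{equation}\label{eq:conditioned}
 p_n\Bigl(-\sum_{k\le n}a_k(g_k^2-1)\Bigr)\Big/p_0(0)
\end{equation}
with respect to Gaussian measure. The constraint holds almost
surely~\cite[Lemma~2.4]{DHOverlap}.

\begin{lemma}[Growth of the Airy law]\label{lem:airy}
Almost surely, $\mathsf c(\mu_*)\le2\sqrt2/3$.
\end{lemma}

\begin{proof}
Fix the sequence $a$. The sum $\sum_{k\le3}a_kg_k^2$ has a bounded density
under Gaussian measure. Integrating~\eqref{eq:conditioned} over
$g_1,g_2,g_3$ shows that the conditioned law of $(g_4,\ldots,g_n)$ has a
density bounded by a constant $C_a$, uniformly in $n$. Put
$y_k=(g_k-g_k')/\sqrt2$. The two constraints give
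\[
 \sum_ka_kg_kg_k'=\sum_ka_k(1-y_k^2)
 \le a_1+a_2+a_3+\sum_{k\ge4}a_k(1-y_k^2).
\]
Without the conditioning, the $y_k$ are independent standard Gaussians.
Fatou's lemma therefore gives
\[
 \log\int e^{hx}\,\mu_*(dx)\le C_a'(1+h)
 +\sum_{k\ge4}\bigl[ha_k-\tfrac12\log(1+2ha_k)\bigr].
\]
Each summand increases with $a_k$. By the asymptotics of $a_k$, the sum
divided by $h^{3/2}$ tends to
\[
 \frac1\pi\int_0^\infty\Bigl[\frac1y-\frac12\log\Bigl(1+\frac2y\Bigr)
 \Bigr]\sqrt y\,dy
 =\frac4{3\pi}\int_0^\infty\frac{dy}{\sqrt y\,(y+2)}
 =\frac{2\sqrt2}3.\qedhere
\]
\end{proof}

Rigid trees give a larger constant. Since $\tanh u>1-e^{-u}$ for $u>0$, we
have $\log\cosh u>u-1+e^{-u}$, and
\[
 \frac1{\sqrt{2\pi}}\int_0^\infty(u-1+e^{-u})u^{-5/2}\,du
 =\frac{\Gamma(-3/2)}{\sqrt{2\pi}}=\frac{2\sqrt2}3.
\]
We can thus fix $\delta\in(0,1)$ and $c_1$ such that
\begin{equation}\label{eq:gap}
 I_\delta:=\frac1{\sqrt{2\pi}}\int_\delta^{1/\delta}
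 u^{-5/2}\log\cosh u\,du>c_1>\frac{2\sqrt2}3.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Work along a subsequence with $N^{1/3}\eps\le C_0$. Use the blocks and
parameters of~\eqref{eq:choice}, with $s=1$. Now $\Lambda\le2C_0$, and the
exact formula~\eqref{eq:replica} still applies. Write $x=x_{12}$ and
$u_V=N^{-2/3}|V|$.

\emph{The unselected edges.} For each $y>0$, \eqref{eq:borel} gives
\[
 \E\sum_{u_V\le y}u_V^2\le C\sqrt y,\qquad
 \E\sum_{u_V>y}u_V\le C/\sqrt y.
\]
Under the prior, $x$ is a sum of independent symmetric terms bounded by
the $u_V$. The blocks with $u_V\le y$ contribute a sub-Gaussian variable
with variance proxy $\sum_{u_V\le y}u_V^2$. The others contribute at most
$\sum_{u_V>y}u_V$ in absolute value. Taking $y$ small shows that
$\langle e^{ax^2}\rangle_0$ is tight for every fixed $a>0$.

Conditionally on the blocks, $Z$ has mean one, and~\eqref{eq:replica}
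bounds the means of $Z^2$ and $Z^2\langle e^{2h|x|}\rangle$ by
$\langle e^{C_0x^2}\rangle_0$ and
$\langle e^{2h|x|+C_0x^2}\rangle_0$. The Paley--Zygmund and Markov
inequalities give a constant $c>0$ such that, for large $N$,
\begin{equation}\label{eq:PZ}
 \PP(Z\ge\tfrac12)\ge2c,\qquad\text{and}\qquad
 Z^2\bigl\langle e^{2h|x|}\bigr\rangle\text{ is tight for each }h.
\end{equation}

\emph{Counting trees.} Let $\calT$ be the set of tree blocks $T$ with
$hu_T\in[\delta,1/\delta]$. Limits below are taken as $N\to\infty$ and
then $h\to\infty$. For $j\in\{1,2\}$, consider sizes $k_1,\ldots,k_j$ in
this range, with sum $k$. By Cayley's formula, the expected number of
ordered $j$-tuples of distinct tree blocks of these sizes is
\[
 \frac{N!}{(N-k)!}\Bigl(\frac{\lambda_4}N\Bigr)^{k-j}
 e^{-\lambda_4(k-k(k+1)/(2N))}\prod_{i=1}^j\frac{k_i^{k_i-2}}{k_i!}.
\]
Stirling's formula turns this into
\[
 \exp\Bigl(-\frac{\eps^2k}2-\frac{\eps k^2}{2N}-\frac{k^3}{6N^2}
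 +o(1)\Bigr)\prod_{i=1}^j\frac N{\sqrt{2\pi}\,k_i^{5/2}}.
\]
The exponent tends to zero uniformly, since $k\le2N^{2/3}/(\delta h)$. The
first and second moments therefore give
\begin{equation}\label{eq:count}
 h^{-3/2}\sum_{T\in\calT}\log\cosh(hu_T)\longrightarrow I_\delta
 \text{ in probability},\qquad\E\sum_{T\in\calT}u_T^{3/2}=O(1).
\end{equation}

\emph{The trees are nearly rigid.} Root each $T\in\calT$ at its smallest
site $o_T$. Let $\hat\sigma$ be the configuration on these trees that
agrees with $\sigma$ at the roots and satisfies the sign of every tree
edge. Let $\Delta(\sigma)$ be $N^{-2/3}$ times the number of their sites at
which $\sigma$ and $\hat\sigma$ differ. Under the prior, an edge is
violated with probability $(1-|t_e|)/2$. The mean of this probability is
\[
 \frac1{2\lambda_4}\int t^4(1-|t|)\,\pi(dt)\le\frac\eps{2\lambda_4}.
\]
Given its sites, a tree block is a uniform labelled tree with independent
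marks. The mean distance between two given sites is
$O(|T|^{1/2})$~\cite{MM}. A union bound along paths
and~\eqref{eq:count} give
\[
 \E\bigl[Z\av\Delta\bigr]=\E\av\Delta_0
 \le C\eps N^{1/3}\,\E\sum_{T\in\calT}u_T^{3/2}=O(1).
\]
Let $\Omega=\{\sigma:\Delta(\sigma)\le h^{1/4}\}$. Outside an event of
probability $O(h^{-1/4})$, the inequality $Z\ge1/2$ thus implies
$\av{\one_\Omega}\ge1/2$.

\emph{Positivity.} Let $x_\calT$ be the contribution to $x$ from the sites
in $\calT$, and put $\hat x=\sum_Tu_T\sigma_{o_T}^1\sigma_{o_T}^2$. Write
each one-site factor of $e^{hx}$ as
$\cosh(hN^{-2/3})+\sinh(hN^{-2/3})\sigma_i^1\sigma_i^2$. Every term of the
expanded product has a nonnegative Gibbs average, so
$\langle e^{hx}\rangle\ge\langle e^{hx_\calT}\rangle$. If both replicas lie
in $\Omega$, then $x_\calT\ge\hat x-4h^{1/4}$. Expand $e^{h\hat x}$ in the
same way and keep only the constant term. This gives
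\begin{align*}
 \bigl\langle e^{hx}\bigr\rangle
 &\ge e^{-4h^{5/4}}\bigl\langle\one_\Omega(\sigma^1)\one_\Omega(\sigma^2)
 e^{h\hat x}\bigr\rangle\\
 &\ge e^{-4h^{5/4}}\av{\one_\Omega}^2\prod_{T\in\calT}\cosh(hu_T).
\end{align*}
Combine this with~\eqref{eq:gap}, \eqref{eq:PZ} and~\eqref{eq:count}. For
every large $h$ there is $C_h<\infty$ such that, for large $N$, the
measure $\mu_N$ lies with probability at least $c$ in
\[
 \mathcal F_h=\Bigl\{\mu:\int e^{hx}\,d\mu\ge e^{c_1h^{3/2}},\quad
 \int e^{2h|x|}\,d\mu\le C_h\Bigr\}.
\]
The second condition gives uniform integrability, so $\mathcal F_h$ is
weakly closed. Hence $\PP(\mu_\infty\in\mathcal F_h)\ge c$ for every large
$h$. With probability at least $c$, $\mu_\infty$ then belongs to
$\mathcal F_h$ for infinitely many integers $h$. On this event
$\mathsf c(\mu_\infty)\ge c_1>2\sqrt2/3$. Lemma~\ref{lem:airy} completes
the proof.
\end{proof}

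\section{Thinned signs and continuous couplings}\label{sec:thinned}

\begin{proof}[Proof of Corollary~\ref{cor:thinned}]
Couple $G(N,p)$ and its couplings with the model~\eqref{eq:model} for
$J=\beta X$, independently over pairs. Each pair differs with probability
at most $p^2$, so the expected number of differing pairs is bounded. The
union of the two graphs has edge probability $(1+o(1))/N$. A Poisson$(1)$
branching process dies out, so the components of the union that meet
differing pairs contain $O_P(1)$ sites in total. Both Gibbs measures
factor over the components of the union and agree on all the other
components. The two rescaled overlap laws are therefore within
$O_P(N^{-2/3})$ in every $W_q$.

It remains to compute $\eps$. For signs, $\lambda_4=1/d$ and
$\eps=(d-1)/d$. If $X$ has density $f$, then $d\to1$ forces
$\beta\to\infty$. Dominated convergence gives
\[
 d-1=d\,\E\sech^2(\beta X)\sim\frac{2f(0)}\beta,\qquad
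 \eps=d\,\E\bigl[\tanh^2(\beta X)\sech^2(\beta X)\bigr]
 \sim\frac{2f(0)}{3\beta}.
\]
In both cases $\eps\asymp d-1$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
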